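# Non-vanishing quenched condensate of the overlap Dirac operator at weak coupling and finite temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the overlap Dirac operator in quenched four-dimensional SU(3) lattice gauge theory with the Wilson action. The coupling is fixed and sufficiently weak, and the sides of the lattice are sufficiently large powers of two. We prove that the chiral condensate is bounded away from zero, uniformly in the quark mass, the volume and the temporal extent. At fixed temporal extent, our lower bound on its chiral limit grows doubly exponentially in a power of the inverse coupling. We also prove that at non-zero temperature the condensate and the pion stiffness cannot both remain bounded in the chiral limit. No continuum limit is taken.

## 1 Introduction

Chiral random matrix theory describes the small eigenvalues of the Dirac operator in units of $1/(V\Xi)$. Here $V$ is the volume and $\Xi$ is the chiral condensate, which the Banks–Casher relation [1] identifies with $\pi$ times the spectral density per unit volume at the origin. Guhr and Wettig [2] treated finite temperature in the quenched case by adding a matrix $Y={\rm diag}(y_1,\dots,y_N)$ to the random chiral block. They found that $Y$ enters the microscopic correlations only through $\Xi$. This has since been extended to dynamical quarks and fixed topology, see [3].

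In that model $\Xi$ vanishes once $N^{-1}\sum_n y_n^{-2}$ drops below a threshold, as happens at high temperature if the $y_n$ are Matsubara frequencies. Ref. [2] also records an exception: the condensate survives if a positive fraction of the $y_n$ vanish. Which case describes the quenched gauge theory itself?

Instantons supply would-be zero modes, and in the instanton liquid they produce a condensate proportional to the square root of their density [4]. Edwards, Heller, Kiskis and Narayanan [5] found numerical evidence for a quenched condensate in the deconfined phase. Later simulations and instanton models show a spectral peak at the origin, which may be singular [6,7]; see [8] for reviews. Quenched chiral perturbation theory also predicts divergences [9]. The closest rigorous results known to us are the proof of chiral symmetry breaking for staggered quarks at infinite coupling [10] and the Vafa–Witten eigenvalue bounds [11], which are too weak to give a condensate.

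We answer the question for the overlap operator [12] in quenched SU(3) gauge theory on an $n\times L^3$ lattice. The sides $n\le L$ are powers of two, and $n$ and $\beta=2/g^2$ exceed absolute constants. Let $\Xi(m)$ be the condensate at quark mass $0<m\le\frac12$, in lattice units. We prove:

1. $\Xi(m)\ge e^{-20\beta}$ for all such $m$, $n$ and $L$ (Theorem 1).
2. For fixed $n$, large $\beta$ and $L\ge\beta$, that is, at high temperature, $\Xi(m)\ge\min\{e^{-40\beta}/m,\ \exp\exp(\beta^{1/70})\}$ (Theorem 2).
3. For fixed $n$ and $\beta$, in the thermodynamic limit, $\Xi(m)^7(1+\Phi(m))^3\ge m^{-1+o(1)}$ as $m\to0$. Here $\Phi$ is the pion stiffness (Theorem 3).

The proof compares two gauge fields which differ by one instanton. Their indices differ by one, and we show that this forces the *product* of their local condensates to be bounded below, however small $m$ is. Since the two fields have comparable probability, the average condensate cannot vanish.

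The main obstacle is that the Wilson kernel of the overlap operator has no spectral gap. Golterman and Shamir [13] argued that its near-zero modes are localized at weak coupling. We prove the form of this statement that we need by a multiscale analysis [14], using Bourgain's idea of replacing the Wegner estimate by a small-value estimate for determinants [15]. The third result adapts the argument of Imry–Ma and Aizenman–Wehr [16].

Section 2 defines the model and collects known facts. Section 3 treats the Wilson kernel. The three theorems are proved in Secs. 4, 5 and 6 and discussed in Sec. 7. Two appendices contain an extension lemma for gauge fields and a saddle-point estimate for the Polyakov loop.

## 2 Formulation of the problem

### 2.1 Definition of the model

The lattice is $\mathbb Z_n\times\mathbb Z_L^3$, with $V=nL^3$ sites and maximum distance $|x-y|$. The links $U_e\in{\rm SU}(3)$ have a probability density, relative to Haar measure, proportional to
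$$e^{-\beta S(U)},\qquad S(U)=\sum_p{\rm Re\,tr}(1-U_p),$$
where $p$ runs over plaquettes. Averages are written $\langle\cdot\rangle$. Quark fields take values in $\mathbb C^4\otimes\mathbb C^3$ and are antiperiodic in time and periodic in space. The Wilson kernel is
$$(H\psi)(x)=\gamma_5\Big[3\psi(x)-\tfrac12\sum_\mu\big((1-\gamma_\mu)U_\mu(x)\psi(x+\hat\mu)+(1+\gamma_\mu)U_\mu(x-\hat\mu)^\dagger\psi(x-\hat\mu)\big)\Big].$$
It is hermitian, $\|H\|\le7$, and it is almost surely invertible. The overlap operator and its massive version are
$$D=\tfrac12(1+\gamma_5\varepsilon),\qquad \varepsilon={\rm sgn}\,H,\qquad D_m=(1-m)D+m .$$
Since $\gamma_5\varepsilon$ is unitary, $D$ is normal, and
$$D^\dagger=\gamma_5D\gamma_5,\qquad {\rm Re}\,D=D^\dagger D,\qquad D_m^\dagger D_m=m^2+(1-m^2)D^\dagger D. \tag{1}$$

We write $1_B$ for the projection onto a set $B$ of sites, $|A(x,y)|$ for the norm of a $12\times12$ block, and $\|\cdot\|_2$, $\|\cdot\|_1$ for the Hilbert–Schmidt and trace norms. Let $\lambda_j\in[0,1]$ be the $12V$ singular values of $D$. The local condensate and the condensate are
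$$\sigma_z=m\,\|1_zD_m^{-1}\|_2^2,\qquad \Xi(m)=\langle\sigma_z\rangle=\frac1V\Big\langle\sum_j\frac{m}{m^2+(1-m^2)\lambda_j^2}\Big\rangle. \tag{2}$$
The customary extra factor $1-\lambda_j^2$ would change $\Xi$ by at most $12m$. The chiral limit is $L\to\infty$ followed by $m\to0$. Our bounds apply to every limit point.

The index [17] is $\nu=-\frac12{\rm tr}\,\varepsilon$, and
$${\rm tr}\,\gamma_5D_m^{-1}=\frac{1-m}{m}\,\nu. \tag{3}$$
Indeed, $\gamma_5$ exchanges the eigenspaces of $\gamma_5\varepsilon$ with conjugate non-real eigenvalues, so these do not contribute. Since ${\rm tr}\,\gamma_5=0$, its traces over the eigenspaces $-1$ and $+1$ are $\nu$ and $-\nu$.

We shall represent the sign function by
$$\varepsilon=\frac1\pi\int_0^\infty(G_t+G_{-t})\,dt,\qquad G_t=(H-it)^{-1}. \tag{4}$$
Unless stated otherwise, $c$ and $C$ denote positive constants independent of $m,n,L$ and $\beta$.

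### 2.2 Known results

*Admissible fields.* Call a field admissible if $\|1-U_p\|\le1/40$ for all $p$. The bound $H^2\ge1-30\max_p\|1-U_p\|$ of [18] then gives $H^2\ge\frac14$. By the Combes–Thomas estimate [19] there is an absolute $\alpha\in(0,\frac15]$ such that
$$|G_t(x,y)|\le\frac{C\,e^{-4\alpha|x-y|}}{1+|t|}\qquad\text{if $U$ is admissible or }|t|\ge1. \tag{5}$$

*Index theorem* [20]. Take a smooth SU(3) connection of topological charge $q$ on the four-torus. The field of its parallel transporters on a sufficiently fine periodic lattice has index $q$, for a suitable choice of orientation.

*Chessboard estimate* [21]. By its Markov property, the measure is reflection positive for planes through sites. Tile the lattice by $K$ congruent closed boxes, with an even number of them in each subdivided direction. Let $A$ be an event in one box which is invariant under the reflections of that box. Then
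$${\rm Prob}(A\text{ occurs in $M$ given boxes})\le{\rm Prob}(A\text{ occurs in all boxes})^{M/K}. \tag{6}$$

As a first application, tile the lattice by closed four-dimensional *cells* of side $w$, where $w$ is the absolute power of two fixed in Appendix A and $n\ge4w$. Given $\delta>0$, call a cell *rough* if it contains a plaquette with $\|1-U_p\|>\delta$. If all cells are rough, then $S\ge K\delta^2/8$, since a plaquette lies in at most four cells. Restricting all links to within $\beta^{-1/2}$ of $1$ shows that the partition function is at least $e^{-CV\log\beta}$. Hence, for $\beta\ge\beta_0(\delta)$,
$${\rm Prob}(M\text{ given cells are rough})\le e^{-\beta\delta^2M/10}. \tag{7}$$

## 3 Resolvent of the Wilson kernel

In this section we show that a bound like (5) holds near a typical site, although rough cells occur with positive density. Let $R_0$ be the smallest power of two exceeding $\exp(\beta^{1/60})$, and put $R_{k+1}=R_k^{10}$.

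**Proposition 1.** *Let $\delta$ be small, $n\ge4w$ and $\beta\ge\beta_0(\delta)$. For every site $x$ there is a random variable $\ell_x\ge0$ such that*
$$|G_t(y,z)|\le\frac{C\,e^{\ell_x-\alpha|y-z|}}{1+|t|}\qquad\text{for }|y-x|\le R_0\text{ and all }z,t, \tag{8}$$
*with $C$ independent of $\delta$, and*
$${\rm Prob}(\ell_x>0)\le1/R_0,\qquad{\rm Prob}(\ell_x\ge s)\le s^{-6}\quad(s>0). \tag{9}$$
*If $\ell_x=0$, no rough cell lies within distance $R_0$ of $x$.*

The proof occupies Secs. 3.1–3.4.

### 3.1 Removal of the rough cells

Call a link *hard* if every cell containing it is rough. Let $\mathcal F$ be the information consisting of the set of rough cells and the values of all links that are not hard. For $\delta\le w^{-2}$, Appendix A provides an admissible field $\bar U$, determined by $\mathcal F$, which equals $U$ except on hard links.

For a set $\Lambda$ of sites, let $H^\Lambda$ be the kernel of the field which equals $U$ on links starting in $\Lambda$ and $\bar U$ elsewhere. It acts on the whole lattice, and $G^\Lambda_t$ denotes its resolvent. In particular, $G_t^\emptyset$ obeys (5).

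Condition on $\mathcal F$ and on all hard links but one. The remaining link can take any value that makes its six plaquettes differ from $1$ by more than $\delta$. These values have Haar measure at least $\frac12$, so its conditional density is at most $e^{C\beta}$. By the chain rule, the conditional density of $b$ hard links is at most $e^{C\beta b}$.

Now let $p$ be a polynomial of bounded degree in the entries of each of these $b$ links and their adjoints, with $\sup|p|\ge1$. Then, for some absolute $s>0$,
$$\big\langle|p|^{-s}\,\big|\,\mathcal F,\text{ other hard links}\big\rangle\le e^{C\beta b}. \tag{10}$$
To see this, use Euler angles, in which Haar measure has a bounded density. Then $p$ is a trigonometric polynomial of some bounded degree $d$ in each of $8b$ angles, and one of its Fourier coefficients has modulus at least $(2d+1)^{-8b}$. In one variable, every coefficient $a$ of $q(z)=a_0\prod_{i\le 2d}(z-z_i)$ satisfies $|a|\le4^d|a_0|\prod_i\max(1,|z_i|)$. Hölder's inequality therefore gives $\int|q(e^{i\theta})|^{-s}d\theta\le C|a|^{-s}$ for $s=1/(4d)$. Integrating the angles one after another proves (10).

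### 3.2 Induction on scales

Partition the lattice into nested grids of *$k$-cubes* of side $R_k$. A cube wraps around any direction shorter than $R_k$. Let $Q^+$ be the union of $Q$ and the $k$-cubes at distance one from it. A $k$-cube $Q'$ is *near* a $(k+1)$-cube $Q$ if $Q'^+$ meets $Q^+$. There are at most $CR_k^{36}$ such $Q'$.

A $0$-cube $Q$ is *bad* if $Q^+$ meets a rough cell. A $(k+1)$-cube $Q$ is bad if one of the following holds:

- (a) there are 20 bad $k$-cubes near $Q$ with mutual distances larger than $6R_k$;
- (b) $\|G_0^\Lambda\|>e^{\sqrt{R_{k+1}}}$ for some union $\Lambda\subset Q^+$ of $(k+1)$-cubes.

Other cubes are *good*. If $\Omega$ is a union of $k$-cubes, a $k$-cube $Q$ is *regular for $\Omega$* if it is good or if $Q^+\cap\Omega=\emptyset$.

We claim that there are numbers $\alpha_k\in[2\alpha,3\alpha]$ with the following property. If $(H^\Omega-it)\psi=f$ and $x$ lies in a $k$-cube $Q$ regular for $\Omega$, then
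$$|\psi(x)|\le e^{\sqrt{R_k}}\,\|1_{Q^+}f\|+\max_{R_k\le|y-x|\le2R_k}e^{-\alpha_k|x-y|}|\psi(y)|. \tag{11}$$
An empty maximum is zero.

Put $\Lambda=\Omega\cap Q^+$. The vector $(H^\Lambda-it)1_{Q^+}\psi$ equals $1_{Q^+}f$ plus terms from the links leaving $Q^+$. The ends of these links are at distances between $R_k$ and $2R_k$ from $x$. Thus (11) follows from $\|G_t^\Lambda\|\le e^{\sqrt{R_k}}$ together with exponential decay of $G_t^\Lambda(x,y)$ at these distances. The rate loses only $C(\log R_k)/R_k$. If $k=0$ or $\Lambda=\emptyset$, then $H^\Lambda=H^\emptyset$, and (5) gives (11) with rate $3\alpha$.

Assume (11) at scale $R=R_k$. Let $Q$ be a good $(k+1)$-cube and $\Lambda\subset Q^+$ a union of $(k+1)$-cubes. Since (b) fails, $\|G_t^\Lambda\|\le\|G_0^\Lambda\|\le e^{R^5}$ for all $t$. Since (a) fails, only a bounded number of $k$-cubes are not regular for $\Lambda$.

Let $\psi=G^\Lambda_tf$, where $f$ is a unit vector at a site $y$ with $R_{k+1}\le|x-y|\le2R_{k+1}$. Put $M(r)=\max_{|z-x|\le r}|\psi(z)|$. Call an integer interval $[r_1,r_2]$ with $r_2<|x-y|-2R$ *clean* if the shell $r_1\le|z-x|\le r_2$ meets only regular cubes. Iterating (11) until we leave such a shell gives, for $z$ in it,
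$$|\psi(z)|\le\max\big\{e^{-\alpha_k(|z-x|-r_1)}M(r_1),\ e^{-\alpha_k(r_2-|z-x|)}M(r_2+2R)\big\}.$$
Suppose that $r=r_1+R^6<r_2$, and let $\chi$ be the indicator of $|z-x|\le r$. Then $\chi\psi=G_t^\Lambda[H^\Lambda,\chi]\psi$, so
$$M(r_1)\le Ce^{R^5}R^{20}\max\big\{e^{-\alpha_kR^6}M(r_1),\ e^{-\alpha_k(r_2-r-1)}M(r_2+2R)\big\}.$$
The coefficient of $M(r_1)$ on the right is less than one. Hence
$$M(r_1)\le e^{R^7-\alpha_k(r_2-r_1)}M(r_2+2R).$$
For shorter intervals this holds because $M$ is increasing.

We can choose a bounded number of clean intervals, at least $2R$ apart, with total length at least $|x-y|-CR$. Multiplying their inequalities gives $|\psi(x)|\le e^{CR^7-\alpha_k|x-y|}$. This proves (11) at the next scale with $\alpha_{k+1}=\alpha_k-CR_k^{-3}$, which stays above $2\alpha$.

If *all* $k$-cubes are regular for $\Omega$, then (11) implies
$$\|G_0^\Omega\|\le e^{2\sqrt{R_k}},\qquad|G_t^\Omega(y,z)|\le e^{5\alpha R_k-2\alpha|y-z|}. \tag{12}$$
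For the first bound, apply (11) at the maximum of $|\psi|$. This bounds $G_0^\Omega$ on $\ell^\infty$ and hence bounds its eigenvalues. For the second, iterate (11) from $y$ until the distance to $z$ is below $2R_k$.

### 3.3 Probability of a bad cube

Suppose that a $(k+1)$-cube $Q$ satisfies (b) but not (a). Remove from $\Lambda$ the sets $Q'^+$ of all bad $k$-cubes $Q'$ near $Q$. All $k$-cubes are regular for the remaining set $\Omega$. Thus the following event occurs.

$\mathcal R(Q)$: for some union $\Lambda\subset Q^+$ of $(k+1)$-cubes, and some $\Omega$ obtained from it by removing at most $C$ $k$-cubes, $\|G_0^\Omega\|\le e^{2\sqrt{R_k}}$ but $\|G_0^\Lambda\|>e^{R_k^5}$.

Fix $\Lambda$ and $\Omega$, and put $A=G_0^\Omega(H^\Lambda-H^\Omega)$. Then $G_0^\Lambda=(1+A)^{-1}G_0^\Omega$, the rank of $A$ is at most $CR_k^4$, and
$$\|(1+A)^{-1}\|\le(1+\|A\|)^{{\rm rank}\,A}/|\det(1+A)|.$$
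The event therefore requires $|\det(1+A)|\le e^{-R_k^5/2}$.

This determinant is a polynomial in the hard links starting in $\Lambda\setminus\Omega$, on which $H^\Omega$ does not depend. It equals $1$ when these links take their values in $\bar U$. So (10) applies with $b\le CR_k^4$. There are polynomially many pairs $(\Lambda,\Omega)$, and $R_k\ge\beta^2$. Consequently
$${\rm Prob}\big(\mathcal R(Q)\,\big|\,\mathcal F,\text{ hard links starting outside }Q^+\big)\le e^{-R_k^4}. \tag{13}$$

A bad cube $Q$ satisfies $\mathcal R(Q)$ or (a). Unfolding this alternative down the scales produces a list of events $\mathcal R(Q_i)$ and a list of rough cells. Everything descending from a $k$-cube lies within distance $2R_k$ of it. By the separation in (a), the sets $Q_i^+$ are therefore disjoint and the cells are distinct.

Given $\mathcal F$, the event $\mathcal R(Q_i)$ depends only on hard links starting in $Q_i^+$. The probability of a pair of lists is thus at most the product of the bounds (13) and (7). Summing over lists gives ${\rm Prob}(\text{a given $k$-cube is bad})\le p_k$, where
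$$p_0=CR_0^4e^{-\beta\delta^2/10},\qquad p_{k+1}=e^{-R_k^4}+(CR_k^{36}p_k)^{20}.$$
For large $\beta$, induction gives $p_k\le R_k^{-100}$.

### 3.4 Completion of the proof

Let $k(x)$ be the least $k$ such that, for all $j\ge k$, every $j$-cube within distance $30R_{j+1}$ of $x$ is good. Then
$${\rm Prob}(k(x)>k)\le R_k^{-60}=R_{k+1}^{-6}.$$
Put $\ell_x=0$ if $k(x)=0$ and $\ell_x=R_{k(x)}$ otherwise. This gives (9) and the statement about rough cells.

For $j\ge k(x)$, let $\Lambda_j$ be the union of the $j$-cubes within distance $20R_{j+1}$ of $x$. The bounds (12) hold for $\Lambda_j$ at scale $j$. For $|y-x|\le R_0$, the resolvent identity yields
$$|G_t^{\Lambda_{j+1}}(y,z)-G_t^{\Lambda_j}(y,z)|\le Ce^{6\alpha R_{j+1}}\sum_{|u-y|\ge19R_{j+1}}e^{-2\alpha|y-u|-2\alpha|u-z|}\le e^{-\alpha R_{j+1}-\alpha|y-z|}.$$
Eventually $\Lambda_j$ is the whole lattice, so we may sum over $j$. The initial term is bounded by (12), or by (5) if $k(x)=0$, since then $H^{\Lambda_0}=H^\emptyset$. This proves (8) for $|t|\le1$, and (5) covers $|t|\ge1$. ∎

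### 3.5 Two consequences

Suppose that $\ell_x=0$. In (4), use (8) for $t\le1$, and use $G_t+G_{-t}=2HG_tG_{-t}$ with (5) for $t\ge1$. This gives
$$|\varepsilon(y,z)|\le Ce^{-\alpha|y-z|}\qquad\text{if $y$ or $z$ is within }R_0\text{ of }x. \tag{14}$$

Next, let $\mathcal D$ be a set of sites at distance less than $R_0$ from $x$. Suppose that on $\mathcal D$ the field is within $\eta$ of an admissible field $U^0$, which may live on another torus containing a copy of $\mathcal D$. Let $f$ be supported at distance at least $r$ from the boundary of $\mathcal D$. By (5), the vector $(H-it)1_{\mathcal D}G_t^0f-f$ has norm at most $C(\eta+e^{-\alpha r})\|f\|/(1+|t|)$. It is supported within $R_0$ of $x$. Applying $G_t$ and using (8), we obtain
$$\|G_tf-1_{\mathcal D}G_t^0f\|\le\frac{C(\eta+e^{-\alpha r})}{(1+|t|)^2}\,\|f\|. \tag{15}$$

## 4 The condensate at general temperature

**Theorem 1.** *There are absolute constants $n_0$ and $\beta_0$ such that, for all $\beta\ge\beta_0$, all powers of two $n_0\le n\le L$, and all $0<m\le\frac12$,*
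$$\Xi(m)\ge e^{-20\beta}.$$

We construct a local change of the field which raises the index in Sec. 4.1, and convert it into the bound in Sec. 4.2.

### 4.1 Insertion of an instanton

In our normalization an instanton has continuum action $4\pi^2<39.5$. Take a small SU(2) instanton in singular gauge, embed it in SU(3), and cut off its potential inside a ball of radius $1/8$ in the unit torus. If the instanton is small enough, the cutoff changes the action by an arbitrarily small amount.

For large $N$, its parallel transporters define an admissible field $I$ on $\mathbb Z_N^4$ with $S(I)\le39.7$. By the index theorem it has index $1$. View $\mathbb Z_N^4$ as a box $\mathcal D$, and let $B$ be the concentric box of half the side. Then $I=1$ on all links not contained in $B$. Complete a spanning tree of the outer region, where $I=1$, to a spanning tree of $\mathcal D$. After a gauge transformation in the interior of $B$, we also have $I=1$ on this tree.

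Place $\mathcal D$ with its centre at a site $x$ of our lattice, where $n\ge n_0=4\max(w,N)$. Given $U$, pass to the gauge in which it equals $1$ on the tree, multiply each link $U_e$ on the left by $I_e$, and transform back. Call the result $U'=T_xU$. The tree links are unchanged, and for fixed tree links every other link is multiplied by a fixed matrix. Hence $T_x$ is a bijection which preserves Haar measure. Primes will refer to $U'$, and $K=H'-H$ is supported on $B$.

**Lemma 2.** *One can fix $N$, and then $\delta$, so that on the event $\ell_x=0$*
$$S(U')\le S(U)+39.8,\qquad\nu'=\nu+1,\qquad 1_BG_t'=J_t1_BG_t\quad\text{with }\|J_t\|\le60.$$

*Proof.* In the tree gauge, all links of $\mathcal D$ are within $C(N)\delta$ of $1$. This gives the first claim for small $\delta$.

Put $g_t=1_BG_t1_B$. Let $g_t^0$ and $K^0$ be the corresponding matrices for the pair of fields $(1,I)$ on $\mathbb Z_N^4$. Since $I$ is admissible,
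$$(1+g_t^0K^0)^{-1}=1-1_BG_t(I)K^0$$
has norm at most 29. By (15), we can make $\sup_t\|g_t-g_t^0\|$ and $\|K-K^0\|$ as small as we like by taking $N$ large and then $\delta$ small. Along the straight line from $(g^0_t,K^0)$ to $(g_t,K)$, the matrix $1+gK$ then has an inverse of norm at most 60. The resolvent identity gives the third claim with $J_t=(1+g_tK)^{-1}$.

At every point of this line, $\det(1+gK)$ is non-zero for all $t$, real at $t=0$, and tends to $1$ as $t\to\infty$. The change of its argument over $0\le t<\infty$ is a multiple of $\pi$, and is therefore constant along the line. At the end point,
$$\det(1+g_tK)=\frac{\det(H'-it)}{\det(H-it)}.$$
An eigenvalue $h$ contributes $-\frac\pi2\,{\rm sgn}\,h$ to the change of $\arg\det(H-it)$. So the total change is $\pi(\nu'-\nu)$. At the starting point it is $\pi$, because the free field has index zero. ∎

From now on $N$ and $\delta$ are fixed.

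### 4.2 Index and local condensate

By (4), $\varepsilon'-\varepsilon=-\pi^{-1}\int_{\mathbb R}G_t'KG_t\,dt$. Insert this into the resolvent identity for $D_m$ and use (1). For any real function $\varphi$ on the sites we find
$$\frac m{1-m}\,{\rm tr}\,\varphi\gamma_5\big(D_m'^{-1}-D_m^{-1}\big)=\frac m{2\pi}\int_{\mathbb R}{\rm tr}\big[\varphi\,(D_m'^{-1})^\dagger G_t'KG_tD_m^{-1}\big]dt. \tag{16}$$
For $\varphi=1$ the left side is $\nu'-\nu$, by (3). Since $K=1_BK1_B$, the Cauchy–Schwarz inequality gives
$$(\nu'-\nu)^2\le C\Big(m\int\|1_BG_t'D_m'^{-1}\|_2^2\,dt\Big)\Big(m\int\|1_BG_tD_m^{-1}\|_2^2\,dt\Big). \tag{17}$$

Define the smeared local condensate
$$s_x(U)=\sum_ze^{-\alpha|z-x|}\sigma_z(U).$$
If $\ell_x=0$, then (8) and Cauchy–Schwarz give, for any matrix $A$,
$$\int\|1_BG_tA\|_2^2\,dt\le C\sum_ze^{-\alpha|z-x|}\|1_zA\|_2^2 .$$
By Lemma 2 the same holds for $G'_t$, and the left side of (17) equals one. We arrive at the central inequality,
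$$s_x(U)\,s_x(T_xU)\ge c\qquad\text{whenever }\ell_x(U)=0. \tag{18}$$
The constant does not depend on $m$.

Let $\mathcal G\subset\{\ell_x=0\}$ be any event of probability at least $\frac12$. Since $T_x$ preserves Haar measure, the action bound of Lemma 2 implies
$$\langle1_{\mathcal G}\,s_x\circ T_x\rangle\le e^{39.8\beta}\langle s_x\rangle\le Ce^{39.8\beta}\,\Xi(m).$$
Average the square root of (18) over $\mathcal G$ and apply Cauchy–Schwarz once more. The result is
$$\langle1_{\mathcal G}\,s_x\rangle\;\Xi(m)\ge c\,e^{-39.8\beta}. \tag{19}$$
Take $\mathcal G=\{\ell_x=0\}$ and use $\langle s_x\rangle\le C\,\Xi(m)$. This proves Theorem 1. ∎

The bound is close to the square root of the instanton weight $e^{-4\pi^2\beta}$, as the instanton liquid picture [4] suggests.

## 5 The condensate at high temperature

At fixed $n$, increasing $\beta$ raises the physical temperature. The Matsubara gap then suppresses $s_x$ for typical fields. By (19), this makes the average condensate *larger*.

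**Theorem 2.** *For every power of two $n\ge n_0$ there is $\beta_1(n)$ such that, for $\beta\ge\beta_1(n)$, all powers of two $L\ge\max(n,\beta)$, and $0<m\le\frac12$,*
$$\Xi(m)\ge\min\Big\{\frac{e^{-40\beta}}m,\ \exp\exp(\beta^{1/70})\Big\}.$$

In this section constants may depend on $n$.

### 5.1 Local gap

Fix a small $\kappa>0$. Let $\mathcal G$ be the event that $\ell_x=0$ and that, within distance $R_0$ of $x$, every plaquette is within $\kappa$ of $1$ and every Polyakov loop is within $\kappa$ of the centre of SU(3). By Appendix B, a given Polyakov loop violates this condition with probability at most $\exp(-\beta^{1/50})$. Together with (9), and (7) with $\kappa$ in place of $\delta$, this gives ${\rm Prob}(\mathcal G)\ge\frac12$ for large $\beta$.

Consider first a flat field with trivial spatial links and a central Polyakov loop. The eigenvalues of $\gamma_5\varepsilon$ are $(u\pm iv)/\sqrt{u^2+v^2}$, where
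$$u=\sum_\mu(1-\cos p_\mu)-1,\qquad v^2=\sum_\mu\sin^2p_\mu,\qquad u^2+v^2\le49 .$$
In each centre sector $|\sin p_0|\ge\sin(\pi/3n)$. Hence all singular values of $D$ are at least $g=\frac1{14}\sin(\pi/3n)$.

Now work on $\mathcal G$. Take a slab $\mathbb Z_n\times(\text{cube of side }4r)$ at distance less than $R_0$ from $x$. In a suitable gauge the field there is within $C(r)\kappa$ of such a flat field. Choose $r$ large and then $\kappa$ small. By (4) and (15), $\|Df\|\ge\frac g2\|f\|$ for all $f$ supported in the concentric slab of side $2r$.

Choose functions $\chi_j$, supported in such smaller slabs, with $\sum_j\chi_j^2=1$ and $\sum_j(\chi_j(y)-\chi_j(z))^2\le C|y-z|^2/r^2$. For $f$ supported within $R_0/2$ of $x$, (14) gives $\sum_j\|[D,\chi_j]f\|^2\le Cr^{-2}\|f\|^2$. For large $r$ we conclude that
$$\|D_mf\|\ge\|Df\|\ge\tfrac g4\|f\|\qquad\text{for $f$ supported within }R_0/2\text{ of }x. \tag{20}$$

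### 5.2 Screening of the local condensate

For $0<a\le\alpha/2$, put
$$\omega_0(z)=e^{-a|z-x|},\qquad\omega_1=\min(\omega_0,e^{-aR_0/2}),\qquad\omega=\omega_0-\omega_1 .$$
The function $\omega$ is supported within $R_0/2$ of $x$, and $|\omega(y)-\omega(z)|\le(e^{a|y-z|}-1)\omega_0(z)$. So (14) gives $\|[D_m,\omega]\psi\|\le Ca\|\omega_0\psi\|$ for every $\psi$. Apply (20) to $\omega\psi$ and fix $a$ small. Then
$$\|\omega_0\psi\|\le C\|\omega_0D_m\psi\|+C\|\omega_1\psi\|.$$
Take for $\psi$ the columns of $D_m^{-1}$, sum the squares and multiply by $m$. On $\mathcal G$ we obtain
$$s_x\le\sum_z\omega_0(z)^2\sigma_z\le Cm+C\sum_z\omega_1(z)^2\sigma_z .$$
Since $\sum_z\omega_1(z)^2\le Ce^{-aR_0/2}$, inequality (19) becomes
$$\big(m+e^{-aR_0/2}\,\Xi(m)\big)\,\Xi(m)\ge c\,e^{-39.8\beta}.$$
One of the two terms on the left is at least half the right side. As $R_0\ge\exp(\beta^{1/60})$, Theorem 2 follows. ∎

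The theorem implies a spectral peak. Put $m_*=\exp(-\exp\beta^{1/70})$ in (2). The mean number per site of $\lambda_j\le\sqrt{m_*}$ is then at least $e^{-40\beta}-12m_*$.

## 6 Chiral limit at non-zero temperature

Define the pion stiffness by the second moment of the pion correlator,
$$\Phi(m)=m^2\sum_z|z|^2\,\big\langle\|D_m^{-1}(0,z)\|_2^2\big\rangle .$$
At leading order in a chiral Lagrangian, it is a constant multiple of the squared spatial pion decay constant.

**Theorem 3.** *Fix a power of two $n\ge n_0$, $\beta\ge\beta_0$ and $\eta>0$. For all sufficiently small $m$ and all powers of two $L\ge8/m$,*
$$\Xi(m)^7\,\big(1+\Phi(m)\big)^3\ge m^{\eta-1}.$$

In this section constants may depend on $n$, $\beta$ and $\eta$. Theorem 1 and (2) give $c\le\Xi\le12/m$. Put $\zeta=\eta/20$ and
$$r=C_1m^{-2\zeta}\sqrt{\Xi(1+\Phi)/m}, \tag{21}$$
with $C_1$ large. If $r>1/m$, the claim is immediate, so assume $r\le1/m$.

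Let $\varphi(z)=\min\{1,(2-|z|/r)_+\}$. We consider the topological charge in a region of size $r$,
$$q(U)=\frac m{1-m}\,{\rm tr}\,\varphi\gamma_5D_m^{-1}.$$
By (1), we may replace $D_m^{-1}$ in this trace by its real part, which lies between $0$ and $1+m(D_m^\dagger D_m)^{-1}$. Hence
$$|q|\le Cr^3,\qquad\langle|q|\rangle\le Cm\,\Xi\,r^3. \tag{22}$$

### 6.1 Response to one instanton

Let $|x|\le r$ and write
$$q(T_xU)-q(U)=\nu'-\nu+E_x .$$
Here $E_x$ is given by (16) with $\varphi-1$ in place of $\varphi$. We always have $|\nu'-\nu|\le{\rm rank}\,K$, which is bounded by an absolute constant. Lemma 2 and (9) therefore give $\langle\nu'-\nu\rangle\ge\frac34$, provided $\beta_0$ is large.

The law of $T_xU$ has a bounded density relative to that of $U$. So $\ell=\max\{\ell_x(U),\ell_x(T_xU)\}$ satisfies ${\rm Prob}(\ell\ge s)\le Cs^{-6}$. Since $1-\varphi(y)\le|y-x|/r$, the argument leading to (18) gives
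$$|E_x|^2\le Ce^{4\ell}\,s_x(T_xU)\;\frac m{r^2}\sum_{z,y}e^{-\alpha|z-x|}\,|y-x|^2\,\|D_m^{-1}(z,y)\|_2^2 .$$
The mean of $s_x\circ T_x$ is at most $C\Xi$. The mean of the last factor, including $m/r^2$, is at most $C(1+\Phi)/(mr^2)$. By (21), the event $\ell\le\zeta\log(1/m)$ contributes at most $\frac18$ to $\langle|E_x|\rangle$.

For larger $\ell$ we use a rank estimate. By (8),
$$|(\varepsilon'-\varepsilon)(y,z)|\le Ce^{2\ell-\alpha|y-x|-\alpha|z-x|}.$$
Cut this kernel off at distance $C\ell$ from $x$. Since $n$ is fixed, $\varepsilon'-\varepsilon$ is the sum of a matrix of rank at most $C\ell^3$ and one of trace norm at most $m$. It follows that $m(D_m'^{-1}-D_m^{-1})$ is the sum of a matrix of rank at most $C\ell^3$ and one of trace norm at most $1$. Its operator norm is at most $2$, so its trace norm is at most $C\ell^3$.

Thus $|E_x|\le C\ell^3$ when $\ell>\zeta\log(1/m)$, and this event contributes $o(1)$ as $m\to0$. Altogether, for small $m$,
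$$\langle q\circ T_x-q\rangle\ge\tfrac12. \tag{23}$$

### 6.2 Fluctuations of the charge

Since $T_x$ preserves Haar measure, the left side of (23) equals $\langle q\,h_x\rangle$, where
$$h_x(U)=e^{\beta S(U)-\beta S(T_x^{-1}U)}-1 .$$
Let $x$ run over a grid of spacing $2N$ in one time slice, with $|x|\le r$. The number of these sites is of order $r^3$, and their boxes $\mathcal D$ share no plaquette. Given the links outside the boxes, the $h_x$ are therefore independent. They are also bounded and have conditional mean zero.

By Hoeffding's inequality, $|\sum_xh_x|\le C\sqrt{r^3\log r}$ except with probability $r^{-10}$. Summing (23) over the grid and using (22) gives
$$c\,r^3\le Cm\,\Xi\,r^3\sqrt{r^3\log r}+Cr^{-4}.$$
Hence $m^4\,\Xi^4r^6\log^2r\ge c$. Inserting (21), we find
$$m^{1-12\zeta}\,\Xi^7(1+\Phi)^3\log^2(1/m)\ge c,$$
which proves Theorem 3. ∎

## 7 Discussion

We have shown that the quenched overlap condensate does not vanish in weakly coupled SU(3) lattice gauge theory, for any temporal extent in the range of Theorem 1. In this respect the theory realizes the exceptional case of Ref. [2], in which a positive fraction of the $y_n$ vanish. The Matsubara gap, which restores chiral symmetry in the matrix model, has the opposite effect here. It isolates the instantons and produces the large lower bound of Theorem 2.

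Theorem 3 bears on microscopic universality, whose usual derivation assumes a finite condensate and a finite decay constant. In the quenched theory at non-zero temperature, these two assumptions are incompatible. If $\Phi$ stays bounded, then $\Xi(m)\ge m^{-1/7+o(1)}$, and there is no finite $\Xi$ with which to form the variables $V\Xi\lambda$. We expect this to be the alternative that occurs. We have not proved that $\Phi$ is bounded, and we have not determined the microscopic correlations.

Two further limits should be kept in mind. Our bounds hold at fixed lattice spacing, and $e^{-20\beta}$ is too small to survive a continuum limit at fixed physical temperature. The proof also uses quenching in an essential way. With dynamical overlap quarks the cost of inserting an instanton depends on $m$, so our argument does not exclude chiral restoration in full QCD.## Appendix A. Extension of a smooth gauge field

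We show that, for a sufficiently large power of two $w$, the following holds. Any field defined on a union of closed cells, with $\|1-U_p\|\le w^{-2}$ there, extends to an admissible field on the lattice. We work skeleton by skeleton, as in Lüscher's construction of the topological charge [22].

Put $U=1$ on the missing edges of the cells, and then fill in the missing faces of dimension $j=2,3,4$ in turn. It suffices to prove one statement: a field on the boundary of $[0,w]^j$ with plaquettes $1+O(w^{-2})$ extends to the cube with plaquettes $1+O(w^{-2})$. The constants may grow at each of the three steps, but they do not depend on $w$.

*Choice of gauge.* Let $F$ be the top face and $F'$ the union of the other faces. An axial gauge on $F$ makes its links $1+O(1/w)$. The same is achieved on $F'$ by an axial gauge on the bottom face, with the vertical links on the sides set to $1$.

On $\partial F$ the two gauges differ by a map into SU(3) which varies by $O(1/w)$ between neighbouring sites. After interpolation and rescaling, this is a map $\partial[0,1]^{j-1}\to{\rm SU}(3)$ with bounded Lipschitz constant. Since $\pi_0$, $\pi_1$ and $\pi_2$ of SU(3) are trivial, it has a Lipschitz extension to $[0,1]^{j-1}$.

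The Lipschitz constant of the extension can be bounded uniformly. By the Arzelà–Ascoli theorem, the boundary maps have a finite net in the supremum norm. Extend each member of the net, and join any nearby map to it by short geodesics in a collar. Correcting the gauge on $F$ by this extension, we obtain $U_e=e^{iA_e}$ on the whole boundary with $A=O(1/w)$. The lattice curl $dA$ is then $O(w^{-2})$ on boundary plaquettes.

*Interpolation.* Let $I_k$ denote linear interpolation between $x_k=0$ and $x_k=w$, and put
$$\tilde A_\mu=\Big[1-\prod_{k\ne\mu}(1-I_k)\Big]A_\mu .$$
This involves only boundary values, agrees with $A$ on the boundary, and is $O(1/w)$. The lattice derivative of $I_kA$ in direction $k$ is $O(w^{-2})$. Hence
$$(d\tilde A)_{\mu\rho}=\Big[1-\prod_{k\ne\mu,\rho}(1-I_k)\Big](dA)_{\mu\rho}+O(w^{-2})=O(w^{-2}).$$
The links $e^{i\tilde A}$ therefore have plaquettes $1+O(w^{-2})$. Undoing the gauge transformation completes the step.

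Finally, admissibility is a closed condition on a compact space, so the extension can be selected measurably.

## Appendix B. Saddle-point estimate for the Polyakov loop

Fix $n$ and $\kappa>0$. We show that, for large $\beta$ and $L\ge\beta$, a given Polyakov loop is farther than $\kappa$ from the centre with probability at most $\exp(-\beta^{1/50})$. The mechanism is the one-loop potential of Gross, Pisarski, Yaffe and Weiss [23]. We combine a chessboard estimate with a Gaussian approximation, following the methods of [24,25].

Put $a=1/100$, let $b$ be the power of two in $[\beta^a,2\beta^a)$, and set $v=nb^3$. Tile the lattice by $K$ blocks $\mathbb Z_n\times[0,b]^3$. Consider two events in a block:

- $A_1$: some plaquette differs from $1$ by more than $\beta^{-1/2+2a}$.
- $A_2$: $A_1$ fails, and some Polyakov loop is farther than $\kappa$ from the centre.

As in (7), ${\rm Prob}(A_1)\le\exp(-\beta^{4a}/8+Cv\log\beta)\le e^{-v}$. For $A_2$ we compare the partition function $Z$ with the same integral $Z'$ restricted to fields for which $A_2$ holds in every block.

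*Upper bound on $Z'$.* Drop all plaquettes that are not contained in one of the disjoint half-open blocks. The integral then factorizes. In a block, set to $1$ the links of a tree consisting of all but one of the temporal links over a corner and, in each time slice, a comb containing all links in direction 3.

The remaining link over the corner is the Polyakov loop $P$. All Polyakov loops in the block are conjugate up to $o(1)$, so $P$ is farther than $\kappa/2$ from the centre. Fix $P=h^n$ and spread it over the time direction by a gauge transformation.

The other $3v+O(b^2)$ links have the form $e^{iA/\sqrt\beta}$ if spatial and $e^{iA/\sqrt\beta}h$ if temporal, with $|A_e|\le C\beta^{3a}$. The action is $\frac12\|d_hA\|^2+o(v)$, where $d_h$ is the curl with time differences twisted by ${\rm Ad}\,h$. Adding a mass term $\frac12\tau\|A\|^2$ with $\tau=\beta^{-7a}$ costs $o(v)$. We now extend the Gaussian integral to all $A$.

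Let $\Delta(h)$ be the determinant of $d_h^*d_h+\tau$ on a periodic block, for fields with $A_3=0$. This matrix and our quadratic form both have spectrum in $[\tau,C]$. They share a principal submatrix of codimension $O(b^2)$. By interlacing, their log-determinants differ by $O(b^2\log\beta)=o(v)$. Therefore
$$Z'^{1/K}\le e^{o(v)}(c_0\beta^{-4})^{3v}\sup_P\Delta(h)^{-1/2}, \tag{B.1}$$
where $c_0$ is an absolute constant and the supremum is over the allowed $P$.

*Lower bound on $Z$.* Gauge to $1$ the links in direction 3 inside the half-open blocks. Write all other links as $e^{iA/\sqrt\beta}$ and restrict to $|A_e|\le\beta^{4a}$. The action is $\frac12\|dA\|^2+o(V)$. Bound each plaquette between blocks by a constant times the sum of its four $|A_e|^2$, and add the mass term. Both steps decrease the integral.

Assign each link to the block of its starting point. The quadratic form is now block diagonal, and each block can be compared with $\Delta(1)$ as before. Each Gaussian variable has variance at most $\beta^{7a}$, so the restriction on $A$ removes only a fraction $o(1)$ of the integral over a block. Hence
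$$Z^{1/K}\ge e^{-o(v)}(c_0\beta^{-4})^{3v}\Delta(1)^{-1/2}. \tag{B.2}$$

*Evaluation of the determinant.* Let $e^{i\theta}$ run over the eight eigenvalues of ${\rm Ad}\,P$. Put $k_\mu=e^{ip_\mu}-1$, with $p_0\in(2\pi\mathbb Z+\theta)/n$. On fields with $A_3=0$, the symbol of $d_h^*d_h$ has eigenvalues $|k|^2$, $|k|^2$ and $|k_3|^2$. Moreover,
$$\prod_{p_0}(|k|^2+\tau)=2\cosh nu-2\cos\theta,\qquad2\cosh u-2=\tau+\sum_{i=1}^3|k_i|^2\le13 .$$
It follows that
$$\log\frac{\Delta(h)}{\Delta(1)}\ge c\,b^3\sum_\theta(1-\cos\theta)=c\,b^3\big(9-|{\rm tr}\,P|^2\big)\ge c(\kappa,n)\,v .$$
By (6), (B.1) and (B.2), ${\rm Prob}(A_2)\le e^{-c'v}$ for some $c'(\kappa,n)>0$. Since $v\ge\beta^{3/100}$, the claim follows.
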